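# The Optimal Regret Exponent for Stochastic Selection Problems with Reward-Only Feedback Is 7/12

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated stochastic selection problems, including prophet problems under combinatorial constraints, Pandora's box and stochastic probing. The distributions of the $n$ independent values are unknown, and in each of $T$ rounds the learner sees only the total reward of its policy. For the single-item prophet problem and Pandora's box, this feedback is known to allow $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret, as full feedback does. We show that this fails in general, and we determine the optimal exponent of $T$. Every selection problem admits regret $O(n^2T^{7/12}\log^3T)$, for arbitrary distributions on $[0,1]$. Conversely, regret $\tilde\Omega(T^{7/12})$ is unavoidable for a fixed probing problem with four items, and for the prophet problem on a graphic matroid with $O(\log T)$ edges. The upper bound linearizes the value of a policy and estimates it by chaining, using bandit feedback for a low-dimensional component and isolated samples for the rest.

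## 1 Introduction

This paper is about learning adaptive selection policies from *reward-only feedback*. In each round the learner submits a policy that inspects random items and selects some of them. The policy reacts to the values it encounters, but the learner is told only the final reward. This happens when execution is delegated. For example, a firm may give its agents a purchasing rule and later receive only the total gain, with no record of the offers they saw or accepted.

Gatmiry, Kesselheim, Singla and Wang (2024) asked how little feedback suffices for a stochastic optimization problem to keep the dependence on $T$ that is possible under full feedback. They proved that the reward alone suffices for the single-item prophet problem and for Pandora's box. Zhuo, Gupta and Nagarajan (2026) obtained $\sqrt T$ regret for selecting $k$ items from finitely supported distributions, with a factor exponential in $k$. To our knowledge, nothing better than the $T^{2/3}$ rate of explore-then-commit was known for general constraints and distributions with polynomial dependence on $n$. Nor did any lower bound exclude $\mathrm{poly}(n)\sqrt T$.

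Our aim is to close this gap, both for general selection problems and for the matroid prophet problem.

### 1.1 Contribution

We show that the optimal exponent is $7/12$. Theorem 2 gives regret $\tilde O(n^2T^{7/12})$ for every selection problem, and Theorem 3 gives two matching lower bounds. The first concerns one fixed problem with four items, so no dependence on $n$ can restore the $\sqrt T$ rate. The second concerns graphic matroids, where it rules out regret $2^{o(n)}T^{7/12-\delta}$ for every $\delta>0$.

**Table 1.** Regret under reward-only feedback, omitting logarithmic factors. Here $A$ is the size of a known support, and "Efficient" means that a polynomial-time implementation is known.

| Reference | Problem | Regret | Efficient |
|---|---|---|---|
| Gatmiry et al. (2024) | single-item prophet | $n^3\sqrt T$ | ✓ |
| Gatmiry et al. (2024) | Pandora's box | $n^{5.5}\sqrt T$ | ✓ |
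| Zhuo et al. (2026) | $k$-item prophet, finite support | $n^{2k+1}A^k\sqrt T$ | ✓ |
| Explore-then-commit | any | $n^{4/3}T^{2/3}$ | |
| **Theorem 1** | any, finite support | $n^2A\sqrt T$ | |
| **Theorem 2** | any | $n^2T^{7/12}$ | |
| **Theorem 3** (lower bound) | probing with four items | $T^{7/12}$ | |
| **Theorem 3** (lower bound) | graphic matroid prophet | $\min\{2^{n/2}\sqrt T,\,T^{7/12}\}$ | |

The exponent comes from a balance of three costs. Sampling every item $m$ times in isolation costs about $m$. Learning the distributions at resolution $1/K$ from the rewards of good policies costs about $K\sqrt T$. The isolated samples leave an error of about $K^{-3/2}m^{-1/2}$ per round at finer resolutions. The sum
$$m+K\sqrt T+TK^{-3/2}m^{-1/2}$$
is minimized at $K\approx T^{1/12}$ and $m\approx T^{7/12}$.

Three caveats apply to the comparison. Our algorithms enumerate exponentially many models, so the upper bounds are statistical results. We do not claim that the factor $n^2$ is optimal. Finally, $7/12$ is a worst-case exponent, and particular problems, such as those in the first two rows, are easier. Further related work is discussed in Appendix A.

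We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $T\ge3$ and $\iota=\log T$.

## 2 Problem setup

### 2.1 Stochastic selection problems

A *selection problem* on $n$ items is a known finite rooted tree with three kinds of nodes.

- At a *decision node*, the policy chooses a child.
- A *reveal node* has one child and is labeled by an item $i$. There the policy learns the value $X_i\in[0,1]$.
- A *leaf* is labeled by a set $S\subseteq[n]$ and a cost $c\in[0,n]$. Its reward is $\sum_{i\in S}X_i-c$.

Each item is revealed exactly once on every path from the root to a leaf. This loses no generality, because uninspected items can be revealed after the last decision. We also require that each item can be taken alone: for every $i$, some leaf has $S=\{i\}$.

In the *prophet problem* for a downward-closed family, items arrive in a fixed order. Each is accepted or rejected on arrival, and the accepted set must belong to the family (see Kleinberg and Weinberg, 2012). After deleting items that are never feasible, this is a selection problem. So are its free-order version, Pandora's box (Weitzman, 1979), and probing problems with downward-closed constraints on the inspected and selected sets.

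A *model* is a product distribution $M=M_1\times\dots\times M_n$ on $[0,1]^n$. Let $U_M(\pi)$ be the expected reward of policy $\pi$, and let $\mathrm{OPT}(M)=\max_\pi U_M(\pi)$. A *history* $\xi$ consists of a node and the values revealed before it. Let $V_M(\xi)$ be the optimal expected final reward from $\xi$. Let $\pi_M$ be the policy that is greedy for $V_M$, with fixed tie-breaking. Both are defined for all revealed values in $[0,1]$, including values outside the support of $M$.

Let $\mathcal C$ be the class of convex, nondecreasing, 1-Lipschitz functions on $[0,1]$ that vanish at $0$. Define
$$\operatorname{dist}(D,M)=\max_i\sup_{y\in[0,1]}\Big|\int(x-y)_+\,d(D_i-M_i)(x)\Big|.$$
Every $g\in\mathcal C$ is a mixture of the functions $(x-y)_+$ with total weight at most one. Hence $|\int g\,d(D_i-M_i)|\le\operatorname{dist}(D,M)$.

For $z\in[0,1]^n$, let $\xi$ be the history at which $\pi_M$, run on $z$, is about to reveal item $i$. Write $(\xi,x)$ for the next history when the revealed value is $x$, and set
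$$g_i^{M,z}(x)=V_M(\xi,x)-V_M(\xi,0).$$
The following is a form of the simulation lemma (Kearns and Singh, 2002).

**Lemma 1.** *Each $g_i^{M,z}$ belongs to $\mathcal C$. For all models $D$ and $M$,*
$$U_D(\pi_M)=\mathrm{OPT}(M)+\mathbb E_{z\sim D}[\Gamma_M(z)],\qquad \Gamma_M(z):=\sum_{i=1}^n\int g_i^{M,z}\,d(D_i-M_i).$$
*Moreover, $|\Gamma_M(z)|\le n\operatorname{dist}(D,M)$ and $\mathrm{OPT}(D)-U_D(\pi_M)\le2n\operatorname{dist}(D,M)$.*

### 2.2 Feedback and regret

The true model $D$ is unknown. In round $t$ the learner submits a policy, which is run on a fresh draw from $D$. The learner observes only the reward $R_t$. Its regret is
$$\mathrm{Reg}_T=T\cdot\mathrm{OPT}(D)-\mathbb E\sum_{t=1}^TR_t .$$
Since $\mathrm{Reg}_T\le2nT$, we may assume $n\le T$ in the upper bounds.

A policy that always goes to a leaf with $S=\{i\}$ yields a sample of $X_i$. A full sample vector therefore takes $n$ rounds and costs at most $2n^2$ in regret. By Lemma 1, the empirically optimal policy for $m$ vectors is $\tilde O(n/\sqrt m)$-optimal. This gives regret $\tilde O(n\sqrt T)$ under full feedback, and $\tilde O(n^{4/3}T^{2/3})$ for explore-then-commit under reward-only feedback.

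## 3 Core idea: combining bandit feedback with isolated samples

### 3.1 Linearizing the value of a policy

Gatmiry et al. (2024) begin with isolated samples and use the fact that a product of two estimation errors is negligible. We use the same principle to make the values of policies nearly linear in the marginals of $D$.

Fix a finite set $\mathcal M$ of models in advance. Draw *pilot* vectors $z^1,\dots,z^m$, and let $\hat D$ be the product of their empirical marginals. Put $\eta=\sqrt{2\iota/m}$, and define the set of *arms*
$$\mathcal A=\{M\in\mathcal M:\operatorname{dist}(M,\hat D)\le2\eta\}.$$
Playing arm $M$ means submitting $\pi_M$.

Let $g_i^M\in\mathcal C$ be the linear interpolation of $\frac1m\sum_l g_i^{M,z^l}$ on the grid $\{0,1/T,\dots,1\}$, and let $g^M=(g_1^M,\dots,g_n^M)$. For a tuple of functions $v=(v_1,\dots,v_n)$, write
$$D(v)=\sum_i\int v_i\,dD_i,$$
and similarly for other models. Finally, set $b_M=\mathrm{OPT}(M)-M(g^M)$. The learner knows both $b_M$ and $g^M$.

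**Lemma 2.** *With probability $1-O(1/T)$, the following hold.*

1. *For each $i$, the distribution functions of $D_i$ and $\hat D_i$ differ by at most $\eta$.*
2. *Every $M\in\mathcal M$ with $\operatorname{dist}(M,D)\le\eta$ belongs to $\mathcal A$.*
3. *For every $M\in\mathcal A$,*
$$|U_D(\pi_M)-b_M-D(g^M)|\le\omega:=\frac{Cn\sqrt{\iota(\iota+\log|\mathcal M|)}}{m}+\frac{2n}{T}.$$

For the rest of this section, we condition on a pilot sample with these properties.

### 3.2 Estimating differences between arms

A *link* is an ordered pair $(M,M')$ of arms. We identify it with the vector $v=g^M-g^{M'}$, while remembering the pair. Playing each arm once gives rewards $R$ and $R'$, and hence an observation
$$y=R-R'-(b_M-b_{M'}),\qquad |y|\le5n,\qquad|\mathbb E y-D(v)|\le2\omega. \tag{1}$$
We choose which links to play by a regularized version of the design of Kiefer and Wolfowitz (1960).

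**Lemma 3.** *Let $\mathcal V$ be a finite family of vectors in a Hilbert space, all within distance $w$ of a subspace of dimension at most $d$. There are a distribution $\rho$ on $\mathcal V$, an orthogonal projection $P$, and Euclidean vectors $x(v)$ such that $\mathbb E_{u\sim\rho}[x(u)x(u)^\top]=I$ and, for all $v\in\mathcal V$,*
$$\|x(v)\|^2\le4d,\qquad \mathbb E_{u\sim\rho}[\langle x(v),x(u)\rangle u]=Pv,\qquad\|v-Pv\|\le2w.$$

Draw $N$ independent links $u_1,\dots,u_N$ from $\rho$, obtain their observations $y_1,\dots,y_N$, and set
$$\hat\theta=\frac1N\sum_{l=1}^N y_l\,x(u_l). \tag{2}$$

**Lemma 4.** *With probability at least $1-T^{-4}$, for all $v\in\mathcal V$,*
$$|\langle x(v),\hat\theta\rangle-D(Pv)|\lesssim nd\sqrt{\iota/N}+\sqrt d\,\omega .$$

We estimate the remaining component $v-Pv$ from $m$ fresh sample vectors, with empirical marginals $\bar D$. Our estimate of $D(v)$ is
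$$\tilde D(v)=\langle x(v),\hat\theta\rangle+\bar D(v-Pv). \tag{3}$$

### 3.3 Chaining over slopes

The error of the second term in (3) is roughly $w\sqrt{\log|\mathcal V|/m}$. A single family containing all links would have both large $w$ and large cardinality. We therefore arrange the links in levels, so that $w^2$ halves whenever $\log|\mathcal V|$ doubles.

Let $K\ge2$ be an integer with $\eta\le1/K$, and let $J=\lceil2\log_2K\rceil$. Given a set of arms, define nested partitions as follows.

- Level $0$ has a single class.
- At level $j\in[J]$, two arms are in the same class if their rounded slopes $\lfloor2^j(g_i^M)'\rfloor$ agree for every item $i$ and every grid interval.

Choose a representative arm in each class, and let $M_{[j]}$ represent the level-$j$ class of $M$. Let $\mathcal V_j$ be the family of links $(M_{[j]},M_{[j-1]})$, one for each level-$j$ class.

On tuples of absolutely continuous functions with $v_i(0)=0$ and $v_i'\in L^2$, we use the Hilbert norm
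$$\|v\|^2=\sum_{i=1}^n\Big(\int v_i^2\,d\hat D_i+\int_0^1v_i^2\,dx+K^{-2}\int_0^1(v_i')^2\,dx\Big). \tag{4}$$
This norm is known to the learner, and it controls variance and range under $D$.

**Lemma 5.** *For $X\sim D$, the variable $\sum_iv_i(X_i)$ has variance at most $\|v\|^2$ and absolute value at most $\sqrt{nK}\|v\|$. Moreover, $\log|\mathcal V_j|\le n2^j\log(T+1)$, and all vectors in $\mathcal V_j$ lie within distance $w_j$ of a subspace of dimension at most $d=2nK$, where*
$$w_j^2=24\,n\,2^{-j}K^{-3}.$$

Thus $w_j^2\log|\mathcal V_j|\lesssim n^2\iota K^{-3}$ at every level. This is the source of the error $K^{-3/2}m^{-1/2}$ in Section 1.1.

## 4 Algorithm and regret bounds

### 4.1 Warmup: finite supports

Suppose that each $D_i$ is supported on a known set of at most $A$ points. Restricted to these points, the vectors $g^M$ lie in $\mathbb R^{nA}$. Lemma 3 then applies with $w=0$, so phased elimination needs neither chaining nor fresh samples.

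**Theorem 1.** *For every selection problem with known supports of size at most $A$, there is an algorithm with $\mathrm{Reg}_T\lesssim n^2A\sqrt T\log T$.*

### 4.2 General distributions

Set
$$K=\lceil T^{1/12}\rceil,\qquad m=K^7,\qquad \varepsilon_N=C_0n^2\iota^2\big(K/\sqrt N+K^{-5}\big),$$
where $C_0$ is a sufficiently large constant. Let $\mathcal M$ be a $K^{-5}$-net of all models under $\operatorname{dist}$, with $\log|\mathcal M|\lesssim nK^{5/2}$. Lemma 6 in Appendix B provides such a net.

> **Algorithm 1** (stopped after $T$ rounds)
>
> 1. Draw $m$ pilot vectors. Compute $\mathcal A_1=\mathcal A$ and the quantities $b_M$ and $g^M$. If $\mathcal A$ is empty, play arbitrarily.
> 2. For phases $p=1,2,\dots$, with $N=2^p$:
>    - Form the links $\mathcal V_1,\dots,\mathcal V_J$ of $\mathcal A_p$. Apply Lemma 3 to each $\mathcal V_j$, with the norm (4) and the parameters $d,w_j$ of Lemma 5.
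>    - Draw $m$ fresh sample vectors.
>    - For each $j$, spend $2N$ rounds to compute (2). Let $\tilde D_j$ be the resulting estimator (3).
>    - For each $M\in\mathcal A_p$, set
> $$\hat f(M)=b_M+\sum_{j=1}^J\tilde D_j\big(g^{M_{[j]}}-g^{M_{[j-1]}}\big)+\hat D\big(g^M-g^{M_{[J]}}\big).$$
>    - Let $\mathcal A_{p+1}=\{M\in\mathcal A_p:\hat f(M)\ge\max_{\mathcal A_p}\hat f-2\varepsilon_N\}$.

**Theorem 2.** *For every selection problem and every model $D$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim n^2T^{7/12}\log^3T.$$

Theorems 1 and 2 are proved in Appendix C.

### 4.3 Lower bounds

The *four-item problem* has no costs and proceeds as follows. The policy sees an item $Y$ and then inspects exactly one of two items $X$ and $X'$. It selects at most one of the two items it has seen. Finally, it sees an item $W$ and may add it to its selection.

**Theorem 3.**

1. *For the four-item problem, every algorithm has a model on which $\mathrm{Reg}_T\gtrsim T^{7/12}/\log T$.*
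2. *For every $n\ge6$ and $T$, there is a multigraph with at most $n$ edges such that, in the prophet problem for its forests, every algorithm has a model on which*
$$\mathrm{Reg}_T\gtrsim\frac{\min\{2^{n/2}\sqrt T,\ T^{7/12}\}}{\log^2T}.$$

Taking $T=2^{6n}$ in part 2 excludes any bound of the form $2^{o(n)}T^{7/12-\delta}$ for graphic matroids.

In both constructions the policy faces one of $K$ outside options. Whether $X$ or $X'$ is the better alternative depends on that option, and the value of $W$ hides the option from the learner. The learner can reject $W$, or encode information in its selections, but we show that it pays in regret for what it learns this way. The proof is in Appendix D.

## 5 Conclusion

Reward-only feedback raises the optimal regret exponent for stochastic selection problems from $1/2$ to $7/12$. The same holds for the matroid prophet problem when the dependence on $n$ must be polynomial.

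The main limitation of our upper bound is computational. It remains open whether the rate can be attained with polynomially many calls to an offline solver. Other open questions are the optimal dependence on $n$, and a characterization of the constraints that allow $\mathrm{poly}(n)\sqrt T$ regret.

## References

- A. Agarwal, R. Ghuge, V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. *FOCS*, 2024.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.
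- K. Gatmiry, T. Kesselheim, S. Singla, Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. *SODA*, 2024. arXiv:2211.08586.
- C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.
- T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. *STOC*, 2012.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
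- J. Liu, Z. Chen, K. Wang, H. Luo, L. J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. arXiv:2505.18828, 2025.
- K. Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
- M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- Z. Zhuo, A. Gupta, V. Nagarajan. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260, 2026.
- Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

## Appendix A Additional related work

**Other feedback models.** Guo et al. (2021) study learning from full samples of product distributions. When the learner sees all inspected values, $\sqrt T$ regret is known for broad classes of monotone problems (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). Liu et al. (2025) treat Pandora's box and the prophet problem in that model, and Wang (2026) treats the latter. Under trajectory feedback (Efroni et al., 2021), rewards are aggregated but the visited states are observed. Zhuo et al. (2026) hide the states too. They show that, for finite Markov decision processes, the coefficient of $\sqrt T$ must then be exponential in the horizon.

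**Techniques.** Phased elimination with optimal designs, and the factor $\sqrt d$ on the linearization error, follow Lattimore et al. (2020). Camilleri et al. (2021) use regularized designs in Hilbert spaces, and Lemma 3 adds a spectral truncation to such a design. Cesa-Bianchi et al. (2017) use chaining inside algorithms with partial feedback. Our lower bound uses the hypercube method of Assouad (1983).

## Appendix B Auxiliary lemmas

**Lemma 6.** *For $\alpha\in(0,1]$, the set of models has an $\alpha$-net $\mathcal M$ under $\operatorname{dist}$ with $\log|\mathcal M|\lesssim n\alpha^{-1/2}$.*

*Proof.* Bronshtein (1976) shows that the convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ have an $\alpha$-cover in the supremum norm of logarithmic size $O(\alpha^{-1/2})$. For any distribution $\mu$ on $[0,1]$, the function $y\mapsto\int(x-y)_+\,d\mu$ belongs to this class. Take a maximal family of distributions whose functions are pairwise more than $\alpha$ apart. It is an $\alpha$-net, and it is no larger than an $(\alpha/2)$-cover. Let $\mathcal M$ consist of the $n$-fold products of its members. ∎

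**Proof of Lemma 1.** At a leaf, the reward is affine in each $x_i$ with slope $0$ or $1$. Maxima and averages preserve convexity, monotonicity and the Lipschitz constant. Backward induction therefore gives $g_i^{M,z}\in\mathcal C$.

Follow $V_M$ along the run of $\pi_M$ on $z$. It starts at $\mathrm{OPT}(M)$, is unchanged at decision nodes, and ends at the reward. Hence the reward equals
$$\mathrm{OPT}(M)+\sum_i\Big(g_i^{M,z}(z_i)-\int g_i^{M,z}\,dM_i\Big).$$
The function $g_i^{M,z}$ does not depend on $z_i$. Taking expectations over $z\sim D$ and using independence proves the identity. The bound on $\Gamma_M$ follows from $g_i^{M,z}\in\mathcal C$.

In particular, $U_D(\pi_M)\ge\mathrm{OPT}(M)-n\operatorname{dist}(D,M)$. Exchanging the two models gives $\mathrm{OPT}(M)\ge U_M(\pi_D)\ge\mathrm{OPT}(D)-n\operatorname{dist}(D,M)$. Together these prove the last claim. ∎

**Proof of Lemma 3.** Work in the span of $\mathcal V$, and write $\Sigma=\mathbb E_{u\sim\rho}[uu^\top]$. Suppose first that $w>0$. Set $\lambda=w^2/d$, and choose $\rho$ to maximize $\log\det(\Sigma+\lambda I)$.

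The eigenvalues of $\Sigma$ beyond the largest $d$ sum to at most $w^2$, because every vector is within $w$ of a subspace of dimension $d$. First-order optimality of $\rho$ therefore gives, for all $v\in\mathcal V$,
$$\langle v,(\Sigma+\lambda I)^{-1}v\rangle\le\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le d+w^2/\lambda=2d. \tag{5}$$

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. Put $x(v)=\Sigma^{-1/2}Pv$, viewed as a vector in the range of $P$. Both identities in the lemma follow because $P$ commutes with $\Sigma$.

On the range of $P$ we have $\Sigma^{-1}\preceq2(\Sigma+\lambda I)^{-1}$, so (5) gives $\|x(v)\|^2\le4d$. On its orthogonal complement we have $I\preceq2\lambda(\Sigma+\lambda I)^{-1}$, so $\|v-Pv\|^2\le4\lambda d=4w^2$.

If $w=0$, maximize $\log\det\Sigma$ and take $P=I$. First-order optimality then gives $\|x(v)\|^2\le d$. ∎

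## Appendix C Analysis of the upper bounds

### C.1 Linearization and estimation

**Proof of Lemma 2.** By the Dvoretzky–Kiefer–Wolfowitz inequality, part 1 fails with probability at most $2ne^{-2m\eta^2}=2nT^{-4}$. When it holds, integration by parts gives
$$\Big|\int f\,d(D_i-\hat D_i)\Big|\le\eta\int_0^1|f'|\,dx \tag{6}$$
for every absolutely continuous $f$. In particular, $\operatorname{dist}(D,\hat D)\le\eta$. This proves part 2, and shows that $\operatorname{dist}(D,M)\le3\eta$ for all $M\in\mathcal A$.

For $M\in\mathcal M$, the function $\Gamma_M$ does not depend on the pilot sample. Hoeffding's inequality and a union bound show that, with probability $1-T^{-4}$, all $M\in\mathcal M$ satisfy
$$\Big|\frac1m\sum_l\Gamma_M(z^l)-\mathbb E\,\Gamma_M\Big|\lesssim n\operatorname{dist}(D,M)\sqrt{\frac{\iota+\log|\mathcal M|}{m}}.$$
Interpolation changes each function by at most $1/T$. Hence $b_M+D(g^M)$ is within $2n/T$ of $\mathrm{OPT}(M)+\frac1m\sum_l\Gamma_M(z^l)$. Part 3 now follows from Lemma 1. ∎

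**Proof of Lemma 4.** By (1), $\mathbb E[y\mid u]=D(u)+e(u)$ with $|e(u)|\le2\omega$. Lemma 3 gives
$$\langle x(v),\mathbb E\hat\theta\rangle=D(Pv)+\mathbb E_{u\sim\rho}[\langle x(v),x(u)\rangle e(u)].$$
Since $\mathbb E[x(u)x(u)^\top]=I$, Cauchy–Schwarz bounds the absolute value of the last term by $2\omega\|x(v)\|\le4\sqrt d\,\omega$.

The summands in (2) are independent and have norm at most $B=10n\sqrt d$. Hence $\mathbb E\|\hat\theta-\mathbb E\hat\theta\|\le B/\sqrt N$. By the bounded differences inequality, $\|\hat\theta-\mathbb E\hat\theta\|\lesssim B\sqrt{\iota/N}$ with probability $1-T^{-4}$. Multiplying by $\|x(v)\|\le2\sqrt d$ completes the proof. ∎

**Proof of Lemma 5.** *Variance and range.* We have
$$\int_0^1|(v_i^2)'|\,dx\le K\Big(\int_0^1v_i^2\,dx+K^{-2}\int_0^1(v_i')^2\,dx\Big). \tag{7}$$
Apply (6) to $f=v_i^2$, and use (7) and $\eta K\le1$. This gives $\sum_i\int v_i^2\,dD_i\le\|v\|^2$, and independence gives the variance bound. Since $v_i(0)=0$, (7) also gives $\sum_i\sup v_i^2\le K\|v\|^2$. Cauchy–Schwarz then gives the range bound.

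*Cardinality.* For each item, the rounded slopes form a nondecreasing sequence of length $T$ in $\{0,\dots,2^j\}$. There are at most $(T+1)^{2^j}$ such sequences.

*Approximation.* For item $i$, place knots at the multiples of $1/K$ and at the $l/K$-quantiles of $\hat D_i$, for $1\le l<K$. There are at most $2K$ open cells between knots. Each has length at most $1/K$ and $\hat D_i$-mass at most $1/K$. Consider the tuples of continuous functions that vanish at $0$ and are affine on these cells. They form a subspace of dimension at most $2nK$.

Let $v\in\mathcal V_j$. Its two arms belong to the same class at level $j-1$, so $|v_i'|\le2^{1-j}$. Let $o_c$ be the essential oscillation of $v_i'$ on cell $c$. Then $o_c\le2^{2-j}$. Also $\sum_co_c\le2$, because $v_i'$ is a difference of two nondecreasing functions with values in $[0,1]$.

Let $e_i$ be $v_i$ minus its linear interpolation at the knots. It vanishes at the knots, and on cell $c$ it satisfies $|e_i'|\le o_c$ and $|e_i|\le o_c/K$. Each of the three terms in (4) therefore receives at most $o_c^2/K^3$ from that cell. Summing over cells and items gives
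$$\|e\|^2\le3n\cdot2^{2-j}\cdot2\cdot K^{-3}=w_j^2.\qquad∎$$

### C.2 Proof of Theorem 2

We have $2\le K\le2T^{1/12}$ and $2\iota\le24\log K\le K^5$. Hence $K^{-5}\le\eta\le1/K$. Condition on the event of Lemma 2. By its second part and Lemma 1, the best arm in $\mathcal A$ is $2nK^{-5}$-optimal. Our choice of net gives
$$\omega\lesssim n^{3/2}\iota K^{-23/4}.$$

**Accuracy in one phase.** Condition on the history before the phase, which determines the links and projections. By Lemma 4 with $d=2nK$, the first term of (3) has error
$$\lesssim n^2K\sqrt{\iota/N}+n^2\iota K^{-21/4}.$$

The fresh vectors are independent of the projections, and $\|v-Pv\|\le2w_j$ for $v\in\mathcal V_j$. Apply Lemma 5, Bernstein's inequality and a union bound. With probability $1-T^{-4}$, for all $v\in\mathcal V_j$,
$$|(\bar D-D)(v-Pv)|\lesssim w_j\sqrt{\frac{n2^j\iota}{m}}+\sqrt{nK}\,w_j\frac{n2^j\iota}{m}\lesssim n\sqrt\iota\,K^{-5}+n^2\iota K^{-7}.$$
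The last step uses $2^j\le2K^2$.

The functions in $g^M-g^{M_{[J]}}$ are $K^{-2}$-Lipschitz. By (6), the last term of $\hat f(M)$ has error at most $n\eta K^{-2}\lesssim n\sqrt\iota K^{-11/2}$.

Sum these errors over the $J\lesssim\iota$ levels and add $\omega$. For large enough $C_0$,
$$\big|\hat f(M)+D(g^{M_{[0]}})-U_D(\pi_M)\big|\le\varepsilon_N\qquad\text{for all }M\in\mathcal A_p. \tag{8}$$
The term $D(g^{M_{[0]}})$ is the same for all arms. There are $O(\iota)$ phases, so the total failure probability, including that of Lemma 2, is $O(1/T)$. Failures contribute $O(n)$ to the regret.

**Regret.** If (8) holds in every completed phase, the best arm is never eliminated. Every arm played in phase $p\ge2$ is then within $4\varepsilon_{2^{p-1}}$ of it. Phase $p$ plays arms for at most $2J2^p$ rounds, and for $p\ge2$ it starts only if $J2^p\le T$. Summing a geometric series, the regret of these rounds relative to the best arm is
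$$\lesssim nJ+n^2\iota^2\big(K\sqrt{JT}+TK^{-5}\big).$$
The pilot and fresh vectors cost $O(n^2m\iota)$. The suboptimality of the best arm costs at most $2nTK^{-5}$. Each term is $O(n^2T^{7/12}\iota^3)$. ∎

### C.3 Proof of Theorem 1

We may assume $A\le T$. Let $m=\lceil\sqrt T\rceil$. Let $\mathcal M$ consist of the models on the known supports whose probabilities are multiples of $1/(AT)$. This is a $(1/T)$-net with $\log|\mathcal M|\lesssim nA\iota$. By Lemmas 1 and 2, the best arm is $(2n/T)$-optimal, and $\omega\lesssim n^{3/2}\sqrt A\,\iota/\sqrt T$.

In phase $p$, fix a surviving arm $M_0$ and use the links $(M,M_0)$, restricted to the supports. Apply Lemma 3 in $\mathbb R^{nA}$ with $w=0$. Take $N=2^p$ and
$$\hat f(M)=b_M+\langle x(g^M-g^{M_0}),\hat\theta\rangle .$$
By Lemma 4, (8) holds with $M_{[0]}=M_0$ and
$$\varepsilon_N=C_0n^2A\iota\big(N^{-1/2}+T^{-1/2}\big).$$
Eliminate arms as in Algorithm 1. The summation in Appendix C.2, with $J=1$, gives regret $O(n^2A\iota\sqrt T)$. The pilot costs $O(n^2\sqrt T)$. ∎

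## Appendix D Lower bounds

We prove both parts of Theorem 3 together. Let $K\le T^{1/12}$ be a positive integer, and let $n_0$ be the number of items in the construction. Set
$$\lambda=4\log T,\qquad\gamma=\frac1{\lambda n_0},\qquad h=\frac1{30K},\qquad\epsilon=\frac{c_0K^2}{\sqrt T},$$
where $c_0\le1/160$ is a small constant. Then $\epsilon\le c_0K^{-4}\le1/(160K)$. We will show that the regret is $\Omega(\gamma K\sqrt T)$.

### D.1 Construction

All values except that of $W$ are stated in units of $\gamma$. The total value selected before $W$ therefore lies in $[0,1/\lambda]$.

**The item $W$.** Let $\tilde W=3/4+L/\lambda$, where $L$ is standard logistic, and let $W$ be $\tilde W$ clipped to $[1/2,1]$. Then $\Pr(W\ne\tilde W)\le2e^{-\lambda/4}=2/T$.

The logistic density $f$ and distribution function $F$ satisfy $f'=f(1-2F)$, $f''=f(1-6f)$ and $f\le1/4$. Hence the density $\varphi$ of $\tilde W$ satisfies
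$$|\varphi'|\le\lambda\varphi,\qquad|\varphi''|\le\lambda^2\varphi,\qquad e^{-1}\le\frac{\varphi(r-z)}{\varphi(r)}\le e\quad\text{for }z\in[0,1/\lambda]. \tag{9}$$

**The items $X$ and $X'$.** For $k=0,\dots,K-1$, let
$$y_k=1-\tfrac12e^{-k/K},\qquad B_k=\{y_k-2h,\ y_k-h,\ y_k+h,\ y_k+2h\}.$$
Consecutive points $y_k$ are at least $1/(2eK)>5h$ apart. The sets $B_k$ are thus disjoint subsets of $(0,1)$, and each of their points is at least $h$ away from every $y_j$.

The item $X'$ has mass $1/(80K)$ at each point of $\bigcup_kB_k$, and its remaining mass at $0$. For $\sigma\in\{\pm1\}^K$, the law of $X$ is the law of $X'$ plus $\epsilon\sum_k\sigma_k\nu_k$, where
$$\nu_k=\delta_{y_k-2h}-\delta_{y_k-h}-\delta_{y_k+h}+\delta_{y_k+2h}.$$
Every nonzero atom of $X$ has mass between $1/(160K)$ and $3/(160K)$. The signed measure $\nu_k$ annihilates affine functions. It follows that
$$\mathbb E_\sigma X=\mathbb EX'\le\tfrac1{20},\qquad\mathbb E_\sigma\max(X,y_k)-\mathbb E\max(X',y_k)=\sigma_k\epsilon h. \tag{10}$$
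Only the law of $X$ depends on $\sigma$.

**The four-item problem.** Here $n_0=4$. Let $Y=y_k$, where the *context* $k$ is uniform on $\{0,\dots,K-1\}$. For $\beta\in\{\pm1\}^K$, the *canonical policy* $\pi_\beta$ inspects $X$ if $\beta_k=1$, and $X'$ otherwise. It selects the larger of the two values it has seen, and it accepts $W$.

**The graphic matroid.** Let $K=2^\ell$ and $n_0=2\ell+6$. The vertices are $s,t,u,w,v_1,\dots,v_\ell$. The edges arrive in the following order.

| Edge | Endpoints | Value |
|---|---|---|
| $c_j$, for $j\in[\ell]$ | $s,v_j$ | Bernoulli$(1/2)$ |
| $a$ | $s,u$ | $1/4$ |
| $a'$ | $u,t$ | $1/4$ |
| $X$ | $u,t$ | as above |
| $X'$ | $s,u$ | as above |
| $o_0$ | $s,t$ | Bernoulli$(1/2)$ |
| $o_j$, for $j\in[\ell]$ | $v_j,t$ | Bernoulli$(p_j)$, where $p_j=1-e^{-2^{j-1}/K}$ |
| $W$ | $t,w$ | as above |

Note that $1/(2K)\le p_j\le1/2$. The context is $k=\sum_j2^{j-1}c_j$, which is uniform on $\{0,\dots,K-1\}$. The canonical policy $\pi_\beta$ acts as follows.

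1. It accepts exactly those $c_j$ that have value $1$.
2. If $\beta_k=1$, it accepts $a$, rejects $a'$, and accepts $X$ exactly when $X>y_k$. The edge $X'$ is then infeasible.
3. If $\beta_k=-1$, it rejects $a$, accepts $a'$, and accepts $X'$ exactly when $X'>y_k$. The edge $X$ is then infeasible.
4. It accepts exactly those feasible $o_j$ that have value $1$, and it accepts $W$.

In either problem, let $Z_\beta$ be the total value that $\pi_\beta$ selects before $W$. It has the following property.

> **(★)** Fix all items other than $X$, and let $j$ be the context. As a function of $X=x$, the value $Z_\beta$ is constant for $x<y_j$. For $x>y_j$ it is affine, with slope $0$ or $\gamma$.

### D.2 The cost of leaving a canonical policy

**Lemma 7.** *In either problem, let $\pi$ be a deterministic policy, and let $Z$ be the total value it selects before $W$. There is $\beta=\beta(\pi)$ such that, for every $\sigma$, the one-round regret $\Delta_\sigma(\pi)$ satisfies*
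$$\Delta_\sigma(\pi)\ge\max\Big\{\frac{\gamma\epsilon h}{K}\,|\{k:\beta_k\ne\sigma_k\}|,\quad \gamma h\Pr\nolimits_\sigma(Z\ne Z_\beta),\quad \tfrac12\Pr\nolimits_\sigma(W\text{ is rejected})\Big\}.$$

*Proof.* The *gap* of a decision is the decrease it causes in the optimal value function. Gaps are nonnegative, and their expected sum along a run is $\Delta_\sigma(\pi)$. This is the performance difference identity (Kakade and Langford, 2002). Rejecting $W$ has gap $W\ge1/2$, which gives the third bound. We state the remaining gaps in units of $\gamma$.

*The four-item problem.* Let $\beta_k$ record which item $\pi$ inspects in context $k$. By (10), this decision has gap $\epsilon h$ when $\beta_k\ne\sigma_k$. Failing to select the larger value has gap at least $h$. These facts give the first two bounds.

*The graphic matroid.* The run up to edge $a$ is determined by the context. Set $\beta_k=1$ if $\pi$ accepts $a$ in context $k$, and $\beta_k=-1$ otherwise.

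Let $I$ be the set of indices of the accepted edges $c_j$. Put $k(I)=\sum_{j\in I}2^{j-1}$ and $y=y_{k(I)}$. Call $o_0$ and the edges $o_j$ with $j\in I$ *linking*, and call the other edges $o_j$ *free*. A free edge is always feasible and does not affect later feasibility. At most one linking edge can be accepted, and only while $s$ and $t$ are disconnected. The probability that some linking edge has value $1$ is
$$1-\tfrac12\prod_{j\in I}(1-p_j)=y.$$
We compute the gaps backward. In the first four items below, values omit the common contribution of the free edges and $W$.

- *Edges $o_j$.* Rejecting a feasible edge of value $1$ has gap at least $\prod_j(1-p_j)\ge1/e$. Accepting an edge of value $0$ either leaves later feasibility unchanged, or blocks a later linking edge and has gap at least $1/(2K)$.
- *Edges $X$ and $X'$, when exactly one of $a,a'$ was accepted.* Exactly one of $X,X'$ is feasible, and accepting it connects $s$ to $t$. Its optimal threshold is therefore $y$. A wrong decision has gap at least $h$.
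- *Edge $a'$.* If $a$ was accepted, accepting $a'$ yields $1/4$, while rejecting it yields at least $y\ge1/2$. If $a$ was rejected, accepting $a'$ yields at least $1/4+y$, while rejecting it yields at most $\mathbb EX+\mathbb EX'+y\le1/10+y$. So it is optimal to accept exactly one of $a,a'$, and the other decision has gap at least $3/20$.
- *Edge $a$.* Accepting yields $1/4+\mathbb E\max(X,y)$, and rejecting yields $1/4+\mathbb E\max(X',y)$. By (10), the difference is $\sigma_{k(I)}\epsilon h$.
- *Edges $c_j$.* Apart from $W$, the optimal value after these edges is
$$G(I)=\tfrac14+\sum_{j\notin I}p_j+\max\{\mathbb E\max(X,y),\ \mathbb E\max(X',y)\}.$$
The last term is nondecreasing and 1-Lipschitz in $y$. Adding $j$ to $I$ raises $y$ by $(1-y)p_j\le p_j/2$. Hence $G(I)-G(I\cup\{j\})\in[p_j/2,p_j]$ whenever $j\notin I$. Later edges $c_{j'}$ are always feasible, so the same interval contains the loss in continuation value from accepting $c_j$. Accepting a $0$ thus has gap at least $1/(4K)$, and rejecting a $1$ has gap at least $1/2$.

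It follows that a run with no gap of size at least $h$ has $Z=Z_\beta$. This gives the second bound. In a context with $\beta_k\ne\sigma_k$, the policy either errs on some $c_j$ or incurs gap $\epsilon h$ at $a$. This gives the first bound. ∎

### D.3 Information in one round

We give the learner a more informative observation $O$. Call a round *masked* if $W$ is accepted and $W=\tilde W$. In a masked round, $O$ is the reward, which equals $\bar R:=Z+\tilde W$. In any other round, $O$ consists of all item values. In both cases $O$ also says whether the round is masked. The actual reward is a function of $O$ and the policy.

Let $Q_\sigma^\pi$ be the law of $O$, and let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped.

**Lemma 8.** *For every deterministic policy $\pi$ and every $\sigma$,*
$$\sum_k\mathrm{KL}\big(Q^\pi_\sigma\,\|\,Q^\pi_{\sigma^k}\big)\lesssim\epsilon^2\Big(K^{-3}+\frac{K^2}{T}+\frac{K^2}{\gamma}\Delta_\sigma(\pi)\Big).$$

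*Proof.* All expectations are under $\sigma$. The likelihood ratio of $\sigma^k$ to $\sigma$ for the underlying variables is $1+\Lambda_k$, where
$$\Lambda_k=-\frac{2\epsilon\sigma_k\nu_k(x)}{\Pr_\sigma(X=x)}\quad\text{when }X=x.$$
This ratio is at least $1/3$. The sets $B_k$ are disjoint, so the vector $\Lambda=(\Lambda_k)_k$ has Euclidean norm at most $\kappa:=320K\epsilon$.

The likelihood ratio of the observations is $1+\mathbb E[\Lambda_k\mid O]$. Bounding KL divergence by $\chi^2$ divergence gives
$$\sum_k\mathrm{KL}\big(Q^\pi_\sigma\,\|\,Q^\pi_{\sigma^k}\big)\le\sum_k\mathbb E\frac{\mathbb E[\Lambda_k\mid O]^2}{1+\mathbb E[\Lambda_k\mid O]}\le3\,\mathbb E\big\|\mathbb E[\Lambda\mid O]\big\|^2. \tag{11}$$

**Step 1: unmasked rounds.** The variable $\bar R$ is defined in every round. Let
$$\mu(r)=\mathbb E[\Lambda\mid\bar R=r],\qquad q(r)=\Pr(\text{unmasked}\mid\bar R=r).$$
Let $\mu_1(r)$ and $\mu_0(r)$ be the conditional means of $\Lambda$ given, in addition, that the round is masked or unmasked, respectively. Both have norm at most $\kappa$. Since $\mu=(1-q)\mu_1+q\mu_0$, we have $\|\mu_1\|\le\|\mu\|+2\kappa q$. Using $q^2\le q$, we obtain
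$$\mathbb E\big\|\mathbb E[\Lambda\mid O]\big\|^2\le2\,\mathbb E\|\mu(\bar R)\|^2+9\kappa^2\Pr(\text{unmasked}). \tag{12}$$
By Lemma 7, $\Pr(\text{unmasked})\le2\Delta_\sigma(\pi)+2/T$.

**Step 2: the masked reward.** The variable $\tilde W$ is independent of $(Z,X)$. Therefore
$$\mu_k(r)=\frac{-2\epsilon\sigma_k\sum_{x\in B_k}\nu_k(x)\,\mathbb E[\varphi(r-Z)\mid X=x]}{\mathbb E\,\varphi(r-Z)}.$$
By (9), the denominator is at least $\varphi(r)/e$. Let $\beta=\beta(\pi)$ and
$$d_k=\sum_{x\in B_k}\Pr(Z\ne Z_\beta\mid X=x).$$
Replacing $Z$ by $Z_\beta$ changes the sum in the numerator by at most $e\varphi(r)d_k$.

To bound the sum with $Z_\beta$, fix all items other than $X$, and let $j$ be the context. Write $\psi(x)=\varphi(r-Z_\beta)$ as a function of $X=x$. We use (★), (9) and $\gamma\lambda\le1$.

- If $j\ne k$, then $Z_\beta$ is affine on the convex hull of $B_k$, and $|\psi''|\le e\varphi(r)$ there. Since $\nu_k$ annihilates affine functions, Taylor's theorem gives $|\sum_x\nu_k(x)\psi(x)|\le5eh^2\varphi(r)$.
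- If $j=k$, the terms of the two lower atoms cancel. The two upper atoms contribute at most $eh\varphi(r)$ in absolute value.

The second case has probability $1/K$, independently of $X$. Hence, for every $r$,
$$|\mu_k(r)|\lesssim\epsilon\,(K^{-2}+d_k).$$

We have $d_k\le4$. The lower bound on the atom masses and Lemma 7 give
$$\sum_kd_k\le160K\Pr(Z\ne Z_\beta)\lesssim K^2\Delta_\sigma(\pi)/\gamma.$$
Thus $\|\mu(r)\|^2\lesssim\epsilon^2\big(K^{-3}+K^2\Delta_\sigma(\pi)/\gamma\big)$. Substituting into (12) and (11), and using $\gamma\le1$, proves the lemma. ∎

### D.4 Proof of Theorem 3

Give the learner all its random seeds in advance, including those of its policies. The policy $\pi_t$ is then deterministic given the seeds and the earlier observations. Let $\mathbb P_\sigma$ be the law of the seeds and the $T$ observations. Let $\overline{\mathrm{Reg}}$ be the regret averaged over a uniformly random $\sigma$.

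If $\overline{\mathrm{Reg}}>\gamma K\sqrt T$, we already have the desired bound. Otherwise, the chain rule and Lemma 8 give
$$\frac1{K2^K}\sum_{\sigma,k}\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^k})\lesssim\frac{\epsilon^2}{K}\Big(\frac{T}{K^3}+K^2+K^3\sqrt T\Big)=c_0^2\Big(1+\frac{K^5}{T}+\frac{K^6}{\sqrt T}\Big)\le3c_0^2.$$
The last step uses $K\le T^{1/12}$. For small enough $c_0$, Pinsker's and Jensen's inequalities bound the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k})$ over $\sigma$ and $k$ by $1/2$.

For each $t$ and $k$,
$$\mathbb P_\sigma\big(\beta_k(\pi_t)\ne\sigma_k\big)+\mathbb P_{\sigma^k}\big(\beta_k(\pi_t)\ne-\sigma_k\big)\ge1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k}).$$
So in every round, the expected fraction of wrong coordinates, averaged over $\sigma$, is at least $1/4$. The first bound of Lemma 7 yields
$$\overline{\mathrm{Reg}}\ge\frac{\gamma\epsilon hT}{4}=\frac{c_0}{120}\,\gamma K\sqrt T.$$
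In both cases, some $\sigma$ has regret
$$\mathrm{Reg}_T\gtrsim\frac{K\sqrt T}{n_0\log T}.$$

For part 1, take $n_0=4$ and $K=\lfloor T^{1/12}\rfloor$. For part 2, take
$$\ell=\min\Big\{\Big\lfloor\frac{n-6}{2}\Big\rfloor,\ \Big\lfloor\frac{\log_2T}{12}\Big\rfloor\Big\}.$$
Then $n_0\le n$, $n_0\lesssim\log T$ and $K=2^\ell\gtrsim\min\{2^{n/2},T^{1/12}\}$, which gives the stated bound. ∎
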